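# Optimal Error Probability of Distributed Detection with Few Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must choose between two equally likely simple hypotheses, and $n$ sensors hold iid observations. Transmissions are costly, while timing, silence and noiseless feedback are free. We determine the smallest error probability over all protocols that use at most $k=o(n)$ transmissions, up to a factor $(1+o(1))^k$. For fixed $k$ this includes the leading constant. The result assumes an unbounded log-likelihood ratio whose extreme quantiles vary slowly, as in Gaussian shift-in-mean problems.

In the Gaussian case, ordering the sensors by the modulus of their log-likelihood ratios is asymptotically optimal for $k=1$, even with uniform clock offsets of any fixed size. For $k\ge2$ it attains at most a fraction $\lceil k/2\rceil/k$ of the optimal exponent. We also find the optimal error exponent when the *average* number of transmissions is limited to $\rho n$, for all models with finite divergences. In the Gaussian case, at every fixed signal-to-noise ratio, an average of 4.3% of the sensors suffices to match the centralized error probability asymptotically.

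## I. Introduction

In many wireless sensor networks the radio dominates the energy consumption. Detection systems for such networks therefore try to keep most sensors silent. Silence can itself be informative: a sensor that has not spoken by an agreed time has shown that its observation lies outside an agreed set.

Censoring and ordered transmissions exploit this fact in particular ways. This paper asks what the best possible way achieves. Given $n$ sensors and a budget of transmissions, how small can the error probability be?

### A. Related work & motivations

Blum and Sadler [1] let the sensors transmit in decreasing order of the modulus of their log-likelihood ratios, and stop when the centralized decision is determined. Their analysis guarantees a saving of about half of the transmissions for well-separated hypotheses. Adhikary and Mehta [2] reorder the sensors by feedback and obtain larger savings at high signal-to-noise ratio (SNR).

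Our starting point is the work of Braca, Marano and Matta [3], who keep only the first transmission. They prove consistency as $n\to\infty$. For Gaussian data with SNR $\mu$, they bound the miss probability by about $\exp(-\mu\sqrt{2\log n})$. They leave open whether clock offsets can destroy consistency, and how offsets affect the rate. These works analyze specific schemes, and do not say what another scheme could gain with the same budget.

Censoring with fixed rules is studied in [4]–[6]. Converses for interactive detection appear in [7], [8], for models in which each sensor sends a prescribed number of messages. They do not apply when a sensor may be queried arbitrarily often and pays only if it answers. Extreme likelihood ratios also govern testing with finite memory [9], where the constraint is different. To our knowledge, no converse matching an achievable error was known for a hard budget of transmissions.

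### B. Main results & organization

Let $T_0$ and $T_1$ be the upper $k/n$-quantiles of the log-likelihood ratio in favor of the true hypothesis, under $\mathcal H_0$ and $\mathcal H_1$ respectively. Let $T=\max(T_0,T_1)$. If $k=o(n)$ and the quantiles satisfy the slow-variation condition of Theorem 2, the least error probability with $k$ transmissions is

$$
(1+o(1))^k\,\bigl(2+k|T_1-T_0|\bigr)\,\frac{(kT)^{k-1}}{2\,k!}\,e^{-kT}.
$$

The converse allows unlimited feedback, timing resolution and message length. The matching protocol uses only pulses with no payload. Theorem 1 gives upper and lower bounds without slow variation. Theorem 3 gives the optimal exponent under an average budget proportional to $n$.

Sect. II states the problem and Sect. III the theorems. Sect. IV treats Gaussian data, including the clock-offset questions of [3]. Sect. V summarizes, and the longer proofs are in the appendices.

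## II. Problem statement

### A. Preliminaries

Under $\mathcal H_\theta$, $\theta\in\{0,1\}$, the observations $X_1,\dots,X_n$ are iid with law $P_\theta$ and density $f_\theta$. Throughout, $P_0$ and $P_1$ are distinct and mutually absolutely continuous. Each $X_i$ includes an independent uniform component, so that sensors can randomize. Write $\bar\theta=1-\theta$ and $L_\theta=\log(f_\theta/f_{\bar\theta})$, and define

$$
T_\theta(p)=\inf\{t: P_\theta(L_\theta>t)\le p\},\qquad T(p)=\max\{T_0(p),T_1(p)\}.
$$

Both quantiles are positive for small $p$.

**Definition 1** *(Protocol). A protocol has an arbitrary finite number of slots. In each slot the fusion center (FC), using the past and its own randomness, selects a set $B$ and a sensor $i$ that has not yet transmitted. The sensor transmits if and only if $X_i\in B$, and a transmission reveals $X_i$. After the last slot the FC decides.* ◇

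Shorter or repeated messages can be simulated at no greater cost. Timer schemes such as [1]–[3] are limits of these protocols. Indeed, cut time into cells and visit the sensors in turn within each cell. For fixed $n$, the firing order is reproduced with probability tending to one as the cells shrink. As in [3], control messages from the FC are not charged.

Let $K$ be the number of transmissions, and let $\alpha$ and $\beta$ be the false alarm and miss probabilities. We study two infima of the error probability $(\alpha+\beta)/2$:

- $P^*(n,k)$, over protocols with $K\le k$ always (*hard budget*);
- $\bar P(n,m)$, over protocols with $\mathbb E_0K\le m$ and $\mathbb E_1K\le m$ (*average budget*).

### B. Detector design

Fix a small $q>0$, put $t_\theta=T_\theta(q)$, and label the hypotheses so that $t:=t_1\ge t_0$. Choose $B_\theta\subset\{L_\theta\ge t_\theta\}$ with $P_\theta(B_\theta)=q$. Then

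$$
P_{\bar\theta}(B_\theta)\le q\,e^{-t_\theta}.
$$

A *$\theta$-poll* asks a previously unused sensor whether its observation lies in $B_\theta$. A transmission in response is called an *alarm*. Each poll lasts $q$ time units, so polling for time $y$ means $\lfloor y/q\rfloor$ polls. Set

$$
\Delta=k(t_1-t_0),\qquad s=k\sqrt t,\qquad h=4kt .
$$

**Definition 2** *(Race-and-confirm protocol).*

1. *Head start.* Make 1-polls for time $\Delta$. If an alarm occurs at time $a$, go at once to Step 3 with $\theta=1$ and $y=\Delta-a+t_0+s$.
2. *Race.* Alternate 1-polls and 0-polls, at most $\lfloor h/q\rfloor$ of each. At the first alarm, of type $\theta$ say, go to Step 3 with $y=t_{\bar\theta}+s$. If there is none, decide $\mathcal H_0$.
3. *Confirmation.* Restart the clock and make $\theta$-polls. Decide $\mathcal H_\theta$ if, for $i=1,\dots,k-1$, the $i$th further alarm arrives by time $y+(i-1)t_{\bar\theta}$. At the first missed deadline, go to Step 4.
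4. *Reversal.* Make $\bar\theta$-polls for time $h$. Decide $\mathcal H_{\bar\theta}$ as soon as the total number of alarms in all steps reaches $k$. If it does not, decide $\mathcal H_\theta$. ◇

The protocol uses at most $k$ transmissions. For $t\ge1$ all deadlines are at most $2kt$, so it needs at most $15kt/q$ sensors.

Under modulus ordering, the two hypotheses compete throughout, and $\lceil k/2\rceil$ misleading messages cause an error. Here the winner of the race must keep producing alarms. An error then requires either $k$ misleading alarms or a correspondingly long misleading silence.

## III. Asymptotic analysis

### A. Relevant background on Abel polynomials

For $\tau>0$ let $A_0=1$ and

$$
A_j(y;\tau)=\frac{y\,(y+j\tau)^{j-1}}{j!},\qquad j\ge1 .
$$

The following facts are classical; see [10] for the volume formula.

**Lemma 1** *(Abel polynomials). For $j\ge1$ and $y>0$,*

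$$
A_j'(y;\tau)=A_{j-1}(y+\tau;\tau),\qquad \frac1y\le \frac{A_j'(y;\tau)}{A_j(y;\tau)}\le\frac1y+\frac1\tau. \tag{1}
$$

*Moreover, $A_j(y;\tau)$ is the volume of $\{0<a_1<\dots<a_j:\ a_i\le y+(i-1)\tau \text{ for all } i\}$.* ◇

*Proof:* Differentiation gives (1). Integrating first over $a_2,\dots,a_j$, the volume is by induction $\int_0^yA_{j-1}(y-a_1+\tau;\tau)\,da_1=A_j(y;\tau)$. ∎

### B. Detection under a hard budget

With $t=\max(t_0,t_1)$, define

$$
F_k(t_0,t_1)=\bigl(2+k|t_1-t_0|\bigr)\frac{(kt)^{k-1}}{2\,k!}e^{-kt},\qquad F_k[p]=F_k\bigl(T_0(p),T_1(p)\bigr).
$$

The notation $(1+o(1))^k$ denotes a factor whose $k$th root tends to one.

**Theorem 1** *(Converse and achievability). Suppose that $T(p)\to\infty$ as $p\to0$. Let $k=k_n\ge1$ with $k/n\to0$.*

*i) If $p_n>0$ and $np_n/k\to0$, then $P^*(n,k)\ge(1-o(1))^kF_k[p_n]$.*

*ii) If $q_n\to0$ and $nq_n\ge15kT(q_n)$, the protocol of Definition 2 with $q=q_n$ has error probability at most $(1+o(1))^kF_k[q_n]$.* ◇

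*Proof:* See Appendices A and B. ∎

**Theorem 2** *(Optimal error probability). In the setting of Theorem 1, suppose also that, as $p\to0$,*

$$
pT(p)\to0,\qquad T_\theta(p)-T_\theta\bigl(pT(p)\bigr)\to0,\quad\theta=0,1. \tag{2}
$$

*Then*

$$
P^*(n,k)=(1+o(1))^k\,F_k[k/n],
$$

*and the protocol of Definition 2 attains this value. In particular, $P^*(n,k)/F_k[k/n]\to1$ for every fixed $k$.* ◇

*Proof:* Put $\rho=k/n$, $p=\rho/T(\rho)$ and $q=15\rho T(\rho)$. These satisfy the conditions of Theorem 1, because $T$ is nonincreasing.

Since $p\le\rho\le pT(p)$, condition (2) gives $T_\theta(p)-T_\theta(\rho)\to0$. With $\rho'=\rho T(\rho)$, we eventually have $\rho\le q\le\rho'T(\rho')$. Applying (2) at $\rho$ and at $\rho'$ gives $T_\theta(\rho)-T_\theta(q)\to0$.

Finally, moving the arguments of $F_k$ by at most $\delta\le1$ multiplies it by $e^{O(k\delta)}$. For the first factor of $F_k$, this follows from $1+k\delta\le e^{k\delta}$. ∎

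*Remark.* If the differences in (2) are only $O(\log T(p))$, the same proof gives

$$
-\log P^*(n,k)=k\bigl[T(k/n)+O(\log T(k/n))\bigr].
$$

This covers the test between two zero-mean Gaussian laws with different variances.

### C. Detection under an average budget

Consider a sensor that is silent on a set $S$ and reveals its observation otherwise. Its output has divergence

$$
\mathcal D_\theta(S)=P_\theta(S)\log\frac{P_\theta(S)}{P_{\bar\theta}(S)}+\int_{S^c}f_\theta L_\theta .
$$

Let $D_\theta(\rho)$ be the supremum of the mean of $\mathcal D_\theta(S)$, over finite mixtures of sets for which the mean of $P_\theta(S^c)$ is at most $\rho$. This function is concave and nondecreasing.

Let $P_c(n)$ be the centralized error probability. By Chernoff's theorem, $-n^{-1}\log P_c(n)\to C$, where $C=-\min_{0\le\lambda\le1}\log\mathbb E_0e^{\lambda L_1}$. Define

$$
\rho^*=\inf\{\rho:\ \min(D_0(\rho),D_1(\rho))>C\}.
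$$

**Theorem 3** *(Average budget). Suppose that both Kullback–Leibler divergences between $P_0$ and $P_1$ are finite. For $0<\rho\le1$,*

$$
-\frac1n\log\bar P(n,\rho n)\to\min\{C,\,D_0(\rho),\,D_1(\rho)\}.
$$

*If $\rho>\rho^*$, then $\bar P(n,\rho n)/P_c(n)\to1$. If $\rho<\rho^*$, this ratio grows exponentially.* ◇

*Proof:* See Appendix C. ∎

The direct part combines censoring with two known ideas. One is to choose the experiment according to a tentative decision [11]. The other is to add an expensive phase that is rarely used [12].

## IV. Applications

Let $Q$ and $\varphi$ be the standard normal tail and density. Unless stated otherwise, $P_0=\mathcal N(-\mu/2,1)$ and $P_1=\mathcal N(\mu/2,1)$, with $\mu>0$ fixed.

### A. Gaussian observations

Here $L_1(x)=\mu x$, and

$$
T_\theta(p)=\mu^2/2+\mu Q^{-1}(p)=\mu^2/2+\mu\sqrt{2\log(1/p)}+o(1).
$$

Condition (2) holds. Hence, for every $k=o(n)$,

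$$
P^*(n,k)=(1+o(1))^k\frac{(kT)^{k-1}}{k!}e^{-kT},\qquad T=\frac{\mu^2}2+\mu\sqrt{2\log\frac nk}. \tag{3}
$$

For $k=1,2,3$, the optimal errors are asymptotic to $e^{-T}$, $Te^{-2T}$ and $\tfrac32T^2e^{-3T}$.

**Proposition 1** *(Loss of modulus ordering). Let $k=o(n)$, and let the $k$ sensors with the largest moduli transmit. Every fusion rule then has error probability at least $\exp\{-\lceil k/2\rceil(T+O(1))\}$.* ◇

*Proof:* The moduli have the same law under both hypotheses. The best rule is therefore the sign of the sum of the received values. Given the moduli, the signs are independent, and the $i$th is wrong with probability $1/(1+e^{\mu|X_i|})\ge\frac12e^{-\mu|X_i|}$.

Put $r=\lceil k/2\rceil$, and let $Y$ be the sum of the $r$ largest moduli. If the corresponding $r$ signs are all wrong, so is the decision. By Jensen's inequality, the error is at least $2^{-r}e^{-\mu\mathbb EY}$. Taking $z=\mu/2+\sqrt{2\log(n/r)}$,

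$$
\mathbb EY\le rz+n\,\mathbb E(|X_1|-z)^+\le rz+2n\varphi(z-\mu/2)\le r(z+1).
$$

Since $\mu z=T+o(1)$, the claim follows. ∎

Thus a second transmission does not improve the exponent of modulus ordering, whereas it doubles the optimal exponent.

### B. Clock offsets

In the model of [3, Sect. IV-E], sensor $i$ fires at time $1/|X_i|+U_i$. The offsets $U_i$ are iid, independent of the data, and uniform on an interval of length $\Delta_{clk}$. The sign of the first sensor to fire is the decision.

**Proposition 2** *(Offsets do not change the asymptotic error). Let $X_i\sim\mathcal N(\pm\xi,1)$, with $\xi>0$, and put $z=\xi+\sqrt{2\log n}$. For every fixed $\Delta_{clk}\ge0$, the probability of a wrong sign is asymptotic to $e^{-2\xi z}$.* ◇

*Proof:* Condition on the moduli and offsets. The error is then seen to be $\mathbb E[1/(1+e^{2\xi R})]$, where $R$ is the modulus of the winner. Fix $\epsilon>0$. With probability tending to one, $R\le\max_i|X_i|\le z+\epsilon$, which gives the lower bound.

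For the upper bound, shift the offsets to $[0,\Delta_{clk}]$. A sensor with $|X_i|>z-\epsilon$ and $U_i<\epsilon/z^2$ fires before time $1/(z-2\epsilon)$, and so forces $R>z-2\epsilon$. The expected number of such sensors is $e^{(\epsilon+o(1))z}$. For large $n$, the probability that there is none is thus at most $\exp(-e^{\epsilon z/2})=o(e^{-2\xi z})$. Now let $\epsilon\to0$. ∎

This answers both clock-offset questions of [3] in the Gaussian setting where they were raised. For $\xi=\mu/2$, comparison with (3) shows that their detector is asymptotically optimal among all one-transmission protocols.

### C. Gaussian observations with an average budget

**Proposition 3** *(Average budgets). For every fixed $\mu>0$:*

*i) $\rho^*<0.043$;*

*ii) $-\log\bar P(n,1)=\Theta\bigl(e^{\mu\sqrt{2\log n}}\bigr)$.* ◇

By part ii), relaxing "one transmission" to "one transmission on average" increases the exponent exponentially. Part i) concerns the error probability: unlike [1], the protocol need not reproduce the centralized decision on every sample.

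*Proof of i):* Let $Z=X_1+\mu/2$, which is standard normal under $\mathcal H_0$, and let $S=\{|Z|\le z\}$. Then

$$
\mathcal D_0(S)=\mu^2/2-P_0(S)\log\mathbb E_0[e^{\mu Z}\mid S].
$$

The truncated variable is strictly sub-Gaussian [13], as we now verify. Put $\sigma_j=\mathbb E_0[Z^{2j}\mid S]$. Integration by parts gives

$$
\sigma_{j+1}=(2j+1)\sigma_j-z^{2j}(1-\sigma_1).
$$

Comparison with the uniform law on $[-z,z]$ gives $(2j+1)\sigma_j\le z^{2j}$. Hence $\sigma_{j+1}\le(2j+1)\sigma_1\sigma_j$, and summing the power series yields $\mathbb E_0[e^{\mu Z}\mid S]\le e^{\mu^2\sigma_1/2}$. Therefore

$$
\mathcal D_0(S)\ge\tfrac{\mu^2}{2}\,\mathbb E_0[Z^2;S^c]=\mu^2\bigl(Q(z)+z\varphi(z)\bigr).
$$

At $z=2.025$ the right side exceeds $0.1253\,\mu^2>\mu^2/8=C$, while $P_0(S^c)=2Q(z)<0.043$. The case $\theta=1$ is symmetric.

*Proof of ii):* Use the polls of Sect. II-B with $q=e^{3T(1/n)}/n$. Then $t=T(q)=T(1/n)-O(1)$. Put $\Lambda=e^t/10$.

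A *$\theta$-trial* makes $\theta$-polls for time $\Lambda$ and stops at its first alarm. If it has no alarm, the protocol ends and decides $\mathcal H_{\bar\theta}$. Alternate the two types of trial, choosing the first by a fair coin. After $2\lceil\Lambda\rceil$ trials, decide arbitrarily. There are enough sensors, since $2\Lambda\lceil\Lambda\rceil\le nq$.

Under $\mathcal H_\theta$, a $\theta$-trial is silent with probability at most $e^{1-\Lambda}$. A $\bar\theta$-trial has an alarm with probability at most $1/10$. The error is thus at most $\lceil\Lambda\rceil e^{1-\Lambda}+10^{-\Lambda}$, and $\mathbb E_\theta K\le\frac12+2\sum_{i\ge1}10^{-i}<1$.

For the converse, let $\Gamma(r)=Q(Q^{-1}(r)-\mu)$, a concave increasing function, and write $\Gamma=\Gamma(P_0(S^c))$. The Neyman–Pearson lemma gives

$$
P_1(S^c)\le\Gamma,\qquad \int_{S^c}f_0L_0\le\int_{S^c}f_0e^{L_0}\le e^{\mu^2}\Gamma .
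$$

If $\Gamma\le1/2$, it follows that $\mathcal D_0(S)\le(2+e^{\mu^2})\Gamma$. If $\Gamma>1/2$, the same bound follows from $\mathcal D_0(S)\le\mu^2/2$. Hence

$$
nD_0(1/n)=O\bigl(n\Gamma(1/n)\bigr)=O\bigl(e^{\mu\sqrt{2\log n}}\bigr),
$$

and inequality (13) of Appendix C completes the proof. ∎

## V. Summary

For unbounded log-likelihood ratios with slowly varying quantiles, we found the optimal error probability with $k=o(n)$ transmissions, up to a factor $(1+o(1))^k$. It is attained by a race followed by one-sided confirmation. Under an average budget proportional to $n$, we found the optimal exponent and the critical fraction of transmitting sensors. Hard budgets proportional to $n$, and hard budgets with bounded log-likelihood ratios, are not settled here.

## Appendix A: Proof of Theorem 1, part i)

Write $p=p_n$, and label the hypotheses so that $T_1(p)\ge T_0(p)$. Fix $\epsilon\in(0,1/10)$. Let $\nu$ be the measure with density $\min(f_0,f_1)$. Since $P_\theta\ll\nu$, there is $\eta\in(0,1)$ such that $\nu(B)<\eta$ implies $P_\theta(B)<\epsilon/4$ for both $\theta$.

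Put $t=t_1=T_1(p)+\epsilon$. Let $\tau=t_0$ be any number with

$$
\max\{T_0(p)+\epsilon,\sqrt t\}\le\tau\le t .
$$

In this appendix $A_j(y)=A_j(y;\tau)$. All estimates are for $t\to\infty$, uniformly in $\tau$ and $j$.

### 1) A potential function

Let $c=1-2\epsilon$. For integers $0\le j\le t$, put $M_j=2t^2-j\tau\ge t^2$. For vectors $u,\pi$ with positive entries, define

$$
\begin{aligned}
g_j(y)&=A_j\bigl(2+\min(y,M_j)\bigr),\\
W_j(u)&=\min(u_0,u_1)\,g_j\bigl(|\log(u_1/u_0)|\bigr),\\
V_j(\pi)&=c^j\,W_j\bigl(\pi_0e^{-jt_1},\pi_1e^{-jt_0}\bigr).
\end{aligned}
$$

Thus $V_0(\pi)=\min(\pi_0,\pi_1)$. Each $V_j$ is continuous, homogeneous of degree one, and smooth on each of finitely many cones. On the boundaries of the cones, the bounds below hold for the gradient from either side.

**Lemma 2** *(Potential inequalities). For large $t$ and $1\le j\le t$,*

$$
V_j(\pi)\le\epsilon\eta\,V_{j-1}(\pi), \tag{4}
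$$

$$
\nabla V_j(\pi)\cdot v\le(1-\epsilon)V_{j-1}(v)\quad\text{for } v=(e^{-t_1}\pi_0,\pi_1)\text{ and }v=(\pi_0,e^{-t_0}\pi_1). \tag{5}
$$

◇

*Proof:* Let $u=(\pi_0e^{-jt_1},\pi_1e^{-jt_0})$, $\underline u=\min(u_0,u_1)$ and $y=|\log(u_1/u_0)|$. The quantity $u_\theta\partial_\theta W_j$ equals $\underline u\,g_j'(y)$ for the larger coordinate, and $\underline u\,(g_j(y)-g_j'(y))$ for the smaller.

By (1), $0\le g_j'/g_j\le 1/(2+y)+1/\tau\le1$. Hence $0\le u_\theta\partial_\theta W_j\le W_j$, and $W_j$ is nondecreasing in each coordinate. The same holds for $W_{j-1}$. Integrating the bound on the logarithmic derivative gives

$$
g_{j-1}(y')\ge\frac{2+y'}{2+y''}\,e^{-(y''-y')/\tau}g_{j-1}(y''),\qquad0\le y'\le y''. \tag{6}
$$

Put $\psi=g_{j-1}(y+\tau)$. Since $M_{j-1}=M_j+\tau$, (1) gives $\psi=A_j'(2+\min(y,M_j))$, and

$$
g_j'(y)\le\psi,\qquad g_j(y)\le3t^2\psi,\qquad g_j(y)-g_j'(y)\le(1+y)\psi\ \text{ if } y<M_j. \tag{7}
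$$

By (6) and (7), $W_j\le9t^2(1+\tau)W_{j-1}$. By monotonicity and homogeneity, $V_{j-1}(\pi)\ge c^{j-1}e^\tau W_{j-1}(u)$. Since $\tau\ge\sqrt t$, this proves (4).

For (5), let $\theta$ be the coordinate in which $v$ agrees with $\pi$. Let $u^\theta$ be $u$ with that coordinate multiplied by $e^\tau$. Then

$$
\nabla V_j(\pi)\cdot v\le c^j\bigl(u_\theta\partial_\theta W_j+e^{-\tau}W_j\bigr),\qquad V_{j-1}(v)\ge c^{j-1}W_{j-1}(u^\theta).
$$

By (7), $e^{-\tau}W_j=o(1)\,\underline u\,\psi$. Since $c=1-2\epsilon$, it suffices to show

$$
u_\theta\partial_\theta W_j+o(1)\,\underline u\,\psi\le(1+o(1))\,W_{j-1}(u^\theta). \tag{8}
$$

If $u_\theta$ is the larger coordinate, then $W_{j-1}(u^\theta)=\underline u\,\psi$, and (8) follows from (7).

If it is the smaller, put $z=\min(y,\tau)$. By (6),

$$
W_{j-1}(u^\theta)=\underline u\,e^zg_{j-1}(|y-\tau|)\ge\underline u\,\psi\,e^{z-2z/\tau}\,\frac{2+|y-\tau|}{2+y+\tau}.
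$$

For $y\le\sqrt\tau$, this is at least $(1-o(1))e^y\underline u\,\psi$. Then (8) follows from (7) and $e^y\ge1+y$.

For $y>\sqrt\tau$, it is at least $\underline u\,\psi\,e^{\sqrt\tau-2}/(1+\tau)$. This exceeds $4t^2\underline u\,\psi$, because $t\le\tau^2$. Again (8) follows from (7). ∎

### 2) Induction over protocols

Let $G=\{L_0\le T_0(p),\ L_1\le T_1(p)\}$. The quantiles are positive, so

$$
P_{\bar\theta}\bigl(L_\theta>T_\theta(p)\bigr)\le P_\theta\bigl(L_\theta>T_\theta(p)\bigr)\le p .
$$

Thus $P_\theta(G)\ge1-2p$.

Repeated silence changes the conditional law of a sensor, and can make its later transmission more informative. We control this effect by the weight

$$
w(S)=\bigl(1-\nu(G\setminus S)/\eta\bigr)^+,\qquad S\subset G .
$$

For small $p$, $w(S)>0$ implies $P_\theta(S)\ge e^{-\epsilon}$ for both $\theta$.

A *state* assigns a non-null set $S_i\subset G$ to each sensor that has not transmitted. In that state the observations are independent, with laws $P_\theta(\cdot\mid S_i)$. Let $\mathsf C(l,U)$ be the following assertion: for every state, every deterministic protocol with at most $l$ transmissions, and every $\pi$,

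$$
\pi_0\alpha+\pi_1\beta\ge U(\pi)\prod_iw(S_i).
$$

The assertion $\mathsf C(0,V_0)$ holds, because without transmissions the decision is constant.

**Lemma 3** *(One more transmission). Let $0<\gamma\le1$ and $1\le j\le t$. Then $\mathsf C(l,\gamma V_{j-1})$ implies $\mathsf C(l+1,\gamma V_j)$.* ◇

*Proof:* We use induction on the number of slots. With no slots, $\pi_0\alpha+\pi_1\beta\ge V_0(\pi)\ge V_j(\pi)$ by (4).

Otherwise, suppose that the first slot queries a sensor with current set $S$, on a set $B\subset S$. Put $S'=S\setminus B$, and let $\omega$ be $\gamma$ times the product of the other sensors' weights. We may assume $\omega\,w(S)>0$. Define

$$
\pi'_\theta=\pi_\theta\frac{P_\theta(S')}{P_\theta(S)},\qquad b_\theta(x)=\pi_\theta\frac{f_\theta(x)}{P_\theta(S)}.
$$

By the induction hypothesis, the silent branch contributes at least $\omega\,w(S')V_j(\pi')$ to $\pi_0\alpha+\pi_1\beta$. (This term is read as zero if $w(S')=0$.) The transmitting branch contributes

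$$
I=\int_B\bigl(b_0(x)\alpha_x+b_1(x)\beta_x\bigr)\,dx,
$$

where $\alpha_x,\beta_x$ are the errors of the continuation after $x$ is received. By $\mathsf C(l,\gamma V_{j-1})$,

$$
v_0\alpha_x+v_1\beta_x\ge\omega V_{j-1}(v)\quad\text{for all }v. \tag{9}
$$

We bound $I$ in two ways. First, $b_\theta(x)\ge\pi_\theta\min(f_0(x),f_1(x))$. So (9) and (4) give

$$
\epsilon I\ge\epsilon\,\omega\,\nu(B)V_{j-1}(\pi)\ge\omega\,\frac{\nu(B)}{\eta}V_j(\pi)\ge\omega\bigl[w(S)-w(S')\bigr]V_j(\pi). \tag{10}
$$

Second, suppose that $w(S')>0$, and put $\pi(r)=\pi-r\int_Bb$ for $0\le r\le1$. Then $\pi(1)=\pi'$, and

$$
\frac{b_\theta(x)}{\pi_\theta(r)}=\frac{f_\theta(x)}{P_\theta(S)-rP_\theta(B)} .
$$

The denominators on the right lie in $[e^{-\epsilon},1]$. Since $x\in G$, the ratio of this expression for $\theta=1$ to that for $\theta=0$ lies in $[e^{-t_0},e^{t_1}]$. Hence $b(x)$ is a nonnegative combination of the two vectors in (5), taken at $\pi(r)$. Applying (5) and (9) to each of them,

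$$
\omega\,\nabla V_j(\pi(r))\cdot b(x)\le(1-\epsilon)\bigl(b_0(x)\alpha_x+b_1(x)\beta_x\bigr).
$$

Integration over $x\in B$ and $r\in[0,1]$ gives $(1-\epsilon)I\ge\omega[V_j(\pi)-V_j(\pi')]$. Since $I\ge0$ and $w(S')\le1$, in all cases

$$
(1-\epsilon)I\ge\omega\,w(S')\bigl[V_j(\pi)-V_j(\pi')\bigr]. \tag{11}
$$

Adding (10), (11) and the silent contribution gives $\omega\,w(S)V_j(\pi)$, as required. ∎

### 3) Conclusion

Condition on the randomness of the FC, and on the event that all observations lie in $G$. This is the state $S_i=G$, in which all weights equal one. Hence $\mathsf C(k,U)$ implies

$$
P^*(n,k)\ge\tfrac12(1-2p)^nU(1,1).
$$

Here $(1-2p)^n=(1-o(1))^k$, because $np=o(k)$.

*Case $k\le t$.* Take $\tau=\max\{T_0(p)+\epsilon,\sqrt t\}$, so that $t-\tau\ge(1-t^{-1/2})(T_1(p)-T_0(p))$. Lemma 3 gives $\mathsf C(k,V_k)$. Since $k(t-\tau)\le M_k$,

$$
\tfrac12V_k(1,1)=\tfrac12c^ke^{-kt}A_k\bigl(2+k(t-\tau)\bigr)\ge c^kF_k(\tau,t)\ge(1-t^{-1/2})(ce^{-\epsilon})^kF_k[p].
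$$

*Case $k>t$.* Take $\tau=t$. For $1\le j\le t$, the bound $j!\le e\,j^{j+1/2}e^{-j}$ gives

$$
V_j\ge c^je^{-jt}A_j(2)\,V_0\ge t^{-3}\bigl(cte^{1-t}\bigr)^jV_0 .
$$

Split $k$ into at most $3k/t$ blocks of size at most $t$. Apply Lemma 3 within each block, and the last inequality at the end of each block. This gives $\mathsf C(k,\gamma V_0)$ with

$$
\gamma=t^{-9k/t}\bigl(cte^{1-t}\bigr)^k .
$$

On the other hand, $F_k[p]\le(2+k^2)(te^{1-t+\epsilon})^k$, and $k>t\to\infty$.

In both cases, $P^*(n,k)\ge(ce^{-\epsilon}-o(1))^kF_k[p]$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 1, part ii)

We use the notation of Sect. II-B. Distinct polls use distinct sensors and are therefore independent. First condition on entering Step 3 with parameters $(\theta,y)$.

*Suppose that $\mathcal H_{\bar\theta}$ is true.* An error occurs if all deadlines are met. Associate with alarms at polls $n_1<\dots<n_{k-1}$ the cube $\prod_i(q(n_i-1),qn_i]$. When the deadlines are met, these cubes are disjoint and lie in the region of Lemma 1. The probability is therefore at most

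$$
e^{-(k-1)t_\theta}A_{k-1}(y;t_{\bar\theta}). \tag{12}
$$

The only other error is a failure of Step 4. This requires fewer than $k$ successes in $\lfloor h/q\rfloor$ trials of probability $q$. By Markov's inequality, its probability is at most

$$
2^k(1-q/2)^{\lfloor h/q\rfloor}\le2^{k+1}e^{-2kt}.
$$

*Suppose that $\mathcal H_\theta$ is true.* An error requires, for some $0\le i\le k-2$, exactly $i$ alarms by time $y+it_{\bar\theta}\le h$, followed by $k-1-i$ alarms in Step 4. Its probability is at most

$$
\sum_i\frac{h^i}{i!}e^{k-y-it_{\bar\theta}}\,\frac{(he^{-t_{\bar\theta}})^{k-1-i}}{(k-1-i)!}
\le e^{k-y-(k-1)t_{\bar\theta}}\frac{(2h)^{k-1}}{(k-1)!}
\le(60t)^ke^{-y-(k-1)t_{\bar\theta}} .
$$

We now average over Steps 1 and 2, using four facts.

- Under $\mathcal H_0$, each poll of Step 1 gives an alarm with probability at most $qe^{-t}$.
- Under $\mathcal H_1$, Step 1 ends with an alarm at time $a$ with probability at most $qe^{q-a}$. Step 2 is reached with probability at most $e^{q-\Delta}$.
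- Under $\mathcal H_{\bar\theta}$, a race is won by a $\theta$-alarm with probability at most $\sum_{i\ge0}(1-q)^iqe^{-t_\theta}=e^{-t_\theta}$.
- Under either hypothesis, a race has no alarm with probability at most $e^{1-h}$.

Recall that $\Delta+kt_0=kt$. The errors that follow a correct first alarm contribute to $\alpha+\beta$ at most

$$
e\,(\Delta+2)(60t)^ke^{-s}e^{-kt}=o(e^{-kt}),
$$

uniformly in $k$, because $s=k\sqrt t$. Silent races and failures of Step 4 also contribute $o(e^{-kt})$. Since $F_k[q]\ge e^{-kt}$, all these terms are negligible.

Three terms of the form (12) remain. Put $\kappa=(1+t^{-1/2})^{2k}$, and note that $1+s/t\le(1+t^{-1/2})^k$.

The first term comes from a false alarm in Step 1. Bounding the sum over alarm times by an integral and using (1), it is at most

$$
\begin{aligned}
e^{-kt}\int_0^\Delta A_{k-1}(\Delta-a+t_0+s;t_0)\,da
&=\frac{e^{-kt}}{k!}\Bigl[(\Delta+s)(kt+s)^{k-1}-s(kt+s-\Delta)^{k-1}\Bigr]\\
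&\le\frac{e^{-kt}}{k!}\,\Delta\,(kt+s)^{k-1}(1+s/t)\\
&\le\kappa\,\Delta\,\frac{(kt)^{k-1}}{k!}e^{-kt}.
\end{aligned}
$$

The other two come from a race won by the wrong type, one under each hypothesis. Each is at most

$$
e^qe^{-kt}A_{k-1}(t+s;t)\le e^q\kappa\,\frac{(kt)^{k-1}}{k!}e^{-kt}.
$$

Summing, $(\alpha+\beta)/2\le(e^q\kappa+o(1))F_k[q]=(1+o(1))^kF_k[q]$. ∎

## Appendix C: Proof of Theorem 3

*Converse.* The log-likelihood ratio of the transcript in favor of $\mathcal H_\theta$ is a sum $\sum_i\ell_i$. If sensor $i$ transmitted, then $\ell_i=L_\theta(X_i)$. Otherwise $\ell_i=\log[P_\theta(S_i)/P_{\bar\theta}(S_i)]$, where $S_i$ is the complement of the union of the sets on which it was queried.

Fix the other observations and the randomness of the FC. Define $S_i$ along the run in which sensor $i$ always remains silent. This set does not depend on $X_i$, and the sensor transmits exactly when $X_i\notin S_i$. Hence

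$$
\mathbb E_\theta\ell_i=\mathbb E_\theta\mathcal D_\theta(S_i),\qquad\mathbb E_\theta K=\sum_i\mathbb E_\theta P_\theta(S_i^c).
$$

By concavity, the transcript has divergence at most $nD_\theta(m/n)$ whenever $\mathbb E_\theta K\le m$.

If the error probability is $P_e<1/2$, then $\alpha,\beta\le2P_e$. Data processing gives

$$
(1-2P_e)\log\frac1{2P_e}\le nD_\theta(m/n)+\log2,\qquad\theta=0,1. \tag{13}
$$

Together with $P_e\ge P_c(n)$, this proves the upper bound on the exponent.

*Achievability.* Fix $0<\rho'<\rho$ and $\epsilon>0$. For each $\theta$, choose a mixture of silent sets with mean transmission probability at most $\rho'$ under $\mathcal H_\theta$, and mean divergence at least $D_\theta(\rho')-\epsilon$. The protocol has three stages.

1. Let $\lceil\sqrt n\rceil$ sensors transmit, and form the maximum-likelihood guess $\hat\theta$.
2. Divide the other sensors among the sets of the mixture for $\hat\theta$, in the prescribed proportions. Accept $\hat\theta$ if their censored log-likelihood ratio in its favor exceeds $n(D_{\hat\theta}(\rho')-2\epsilon)$.
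3. Otherwise let all remaining sensors transmit, and make the centralized decision.

By the law of large numbers, with probability tending to one the guess is correct and is accepted. Thus $\mathbb E_\theta K\le\rho'n+o(n)\le\rho n$ for large $n$. Markov's inequality for the likelihood ratio bounds the probability of accepting a wrong guess. Consequently,

$$
\bar P(n,\rho n)\le P_c(n)+\max_\theta e^{-n(D_\theta(\rho')-2\epsilon)} .
$$

Letting $\rho'\uparrow\rho$ and $\epsilon\downarrow0$ gives the exponent. If $\rho>\rho^*$, we can choose $\rho'$ and $\epsilon$ so that the second term is $o(P_c(n))$.

Finally, the minimum defining $C$ is attained at an interior point, so Jensen's inequality gives $C<D_\theta(1)$ for both $\theta$. Concavity then forces $\min_\theta D_\theta(\rho)<C$ for $0<\rho<\rho^*$, which proves the last assertion. ∎
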